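\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}

\title{Sigma-Delta Quantization of Controls: Optimal Error Bounds for\\
Piecewise Constant Policies and Monotone Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We use first-order Sigma-Delta ($\Sigma\Delta$) quantization to find the exact order of two standard approximations in stochastic optimal control. For possibly degenerate diffusions with Lipschitz coefficients and any compact control set, holding the control constant on intervals of length $h$ changes the value by $O(h^{1/2})$. This improves the known exponent $1/4$. We deduce that explicit monotone finite difference schemes with mesh size $\beta$ have error $O(\beta^{1/2})$, which improves the known exponent $1/5$. Both new exponents are optimal. The same quantizer proves Veliov's conjecture on Euler curves of nonconvex differential inclusions.
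\end{abstract}

\noindent\textbf{Keywords:} Sigma-Delta Quantization, Stochastic Control, Piecewise Constant Policies, Monotone Schemes, Differential Inclusions

\section{Introduction}

A \textit{controlled diffusion} is a random motion whose drift and volatility can be adjusted at every instant. The best expected reward is called its \textit{value}, and it solves a Bellman equation. If the volatility degenerates, the value is in general only Lipschitz in space. The error of a numerical method therefore cannot be read off from a Taylor expansion.

Two kinds of approximation are in common use. The first restricts the controller to \textit{piecewise constant policies}, which change only at multiples of a time step $h$. Krylov \cite{Kr99} proved that the loss is $O(h^{1/6})$, and Jakobsen, Picarelli and Reisinger \cite{JPR} improved this to $O(h^{1/4})$. The second replaces the Bellman equation by a \textit{monotone finite difference scheme} on a grid of mesh size $\beta$, such as those of Kushner and Dupuis \cite{KD} or Bonnans and Zidani \cite{BZ}. Krylov's method of shaking the coefficients \cite{Kr00} bounds the error on one side by $O(\beta^{1/2})$. On the other side, the best general bound we know is $O(\beta^{1/5})$, due to Barles and Jakobsen \cite{BJ05,BJ07}. The two-sided order $1/2$ is known when the weights of the second differences have Lipschitz square roots \cite{Kr05}. The Kushner--Dupuis weights do not have this property in general.

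In both problems, simple examples exclude exponents above $1/2$. To our knowledge, it has remained open whether $1/2$ is attained. A similar gap exists without noise. Euler curves of a Lipschitz differential inclusion approximate those of its convexification within $O(h^{1/2})$ \cite{Don,Gra}. Veliov \cite{Vel} conjectured the bound $O(h)$ and proved it in special cases; see also \cite{San}.

Our starting point is the work of Czaja and Na \cite{CN} on neural network quantization. They quantize each layer by the first-order $\Sigma\Delta$ rule of \cite{BPY}, which passes each rounding error on to the next step. The total error is then governed by the variation of the frame rather than by the number of roundings, and they propagate it through residual blocks. An Euler step is also a residual block, and a piecewise constant policy is a quantized control. This suggests running $\Sigma\Delta$ in time. We obtain three results.

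\begin{enumerate}
\item Section \ref{sec:alg} gives an algorithm that turns a rapidly changing control into a piecewise constant one. Theorem \ref{thm:A} shows that the loss is $O(h^{1/2})$, with a constant independent of the control set.
\item Theorem \ref{thm:B} gives the two-sided bound $O(\beta^{1/2})$ for explicit monotone schemes. It assumes no continuity of their weights.
\item Theorem \ref{thm:C} proves Veliov's conjecture. Only the convexified right-hand side needs to be Lipschitz.
\end{enumerate}
Section \ref{sec:sharp} shows that all three orders are optimal.

\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, $\|\cdot\|$ for the operator norm, and $\co$ for the convex hull. The quadratic Wasserstein distance is $W_2$, and a random vector may stand for its law.

Fix $T>0$, $L\ge1$ and a compact metric space $A$. Let $b,\sigma,f$ be continuous functions on $[0,T]\times\R^d\times A$ with values in $\R^d$, $\R^{d\times p}$ and $\R$, and let $g:\R^d\to\R$. We assume that each $\varphi\in\{b,\sigma,f,g\}$ satisfies
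\begin{align}\label{eq:lip}
|\varphi|\le L,\qquad |\varphi(t,x,a)-\varphi(s,y,a)|\le L\big(|t-s|^{1/2}+|x-y|\big).
\end{align}
Constants $C$ depend only on $d,p,L$ and an upper bound for $T$. For difference schemes they may also depend on the constant $K$ in (\ref{eq:cons}).

Let $B$ be a $p$-dimensional Brownian motion. A \textit{control} is an $A$-valued process $\alpha$ that is progressively measurable for the filtration of $B$. For a starting point $x$, put
\begin{align*}
dX_t=b(t,X_t,\alpha_t)\,dt+\sigma(t,X_t,\alpha_t)\,dB_t,\quad X_0=x,\qquad
v(x)=\sup_\alpha\E\Big[\int_0^Tf(t,X_t,\alpha_t)\,dt+g(X_T)\Big].
\end{align*}
Let $h=T/N\le1$ and $t_k=kh$. We denote by $v_h(x)$ the supremum over controls that are constant on each $[t_k,t_{k+1})$. Clearly $v_h\le v$, and $v_h\to v$ as $h\to0$ by \cite{Kr99}.

Let $\xi_0,\xi_1,\dots$ be independent with law $\cN(0,hI_p)$. An \textit{Euler strategy} with step $h$ is a sequence of Borel functions $a_k=a_k(\xi_0,\dots,\xi_{k-1})$ with values in $A$. Its trajectory is
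\begin{align}\label{eq:euler}
Y_0=x,\qquad Y_{k+1}=Y_k+hb(t_k,Y_k,a_k)+\sigma(t_k,Y_k,a_k)\xi_k,
\end{align}
and its reward is $\E[\sum_{k<N}hf(t_k,Y_k,a_k)+g(Y_N)]$. Let $\bar v_h(x)$ be the supremum of these rewards. By Fubini's theorem, the supremum does not increase if the $a_k$ also depend on auxiliary random variables that are independent of $(\xi_k)$. The next two lemmas are standard.

\begin{lemma}\label{lem:stab}
Let $(\cF_k)$ be a filtration. Suppose that $a_k$ is $\cF_k$-measurable, that $\xi_k,\rho_k,\mu_k$ are $\cF_{k+1}$-measurable and square integrable, that $\xi_k\sim\cN(0,hI)$ is independent of $\cF_k$, and that $\E[\mu_k|\cF_k]=0$. Let $Y$ satisfy (\ref{eq:euler}), and let
\begin{align*}
Z_0=x,\qquad Z_{k+1}=Z_k+hb(t_k,Z_k,a_k)+\sigma(t_k,Z_k,a_k)\xi_k+h\rho_k+\mu_k.
\end{align*}
Then $\max_{k\le N}\E|Z_k-Y_k|^2\le C\sum_{k<N}\E\big(h|\rho_k|^2+|\mu_k|^2\big)$.
\end{lemma}
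\begin{proof}
Subtract the recursions and sum. The Cauchy--Schwarz inequality and the orthogonality of martingale differences give
\begin{align*}
\E|Z_k-Y_k|^2\le4(T+1)L^2\sum_{j<k}h\,\E|Z_j-Y_j|^2+4\sum_{j<k}\E\big(Th|\rho_j|^2+|\mu_j|^2\big).
\end{align*}
Now apply Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lem:euler}
We have $|v_h-\bar v_h|\le C\sqrt h$.
\end{lemma}
\begin{proof}
A piecewise constant control is an Euler strategy for $\xi_k=B_{t_{k+1}}-B_{t_k}$, with the Brownian bridges between grid times as auxiliary variables. Conversely, each Euler strategy defines such a control. Since $\E|X_t-X_{t_k}|^2\le Ch$ on $[t_k,t_{k+1}]$, the sequence $Z_k=X_{t_k}$ satisfies Lemma \ref{lem:stab} with $\E|\rho_k|^2\le Ch$ and $\E|\mu_k|^2\le Ch^2$. By (\ref{eq:lip}), the two rewards differ by at most $C\sqrt h$.
\end{proof}

We next describe the difference schemes. Let $G\subset\R^d$ be countable, let $\beta\in(0,1]$, and let $s_i=i\delta$, where $T/\delta$ is an integer. An \textit{explicit monotone scheme} is a recursion on $G$ of the form
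\begin{align}\label{eq:scheme}
V_{T/\delta}=g,\qquad V_i(y)=\sup_{a\in A}\Big\{\delta f(s_i,y,a)+\sum_{y'\in G}\pi_i(y,a;y')V_{i+1}(y')\Big\},
\end{align}
where $\pi_i(y,a;\cdot)$ is a probability distribution that is Borel in $a$. Let $\Delta=y'-y$ be the random increment under this distribution. We call the scheme \textit{consistent} with constant $K$ if, for all $i,y,a$,
\begin{align}\label{eq:cons}
\delta\le K\beta^2,\quad|\Delta|\le K\beta,\quad|\E\Delta-\delta b|+|\E\Delta\Delta^T-\delta\sigma\sigma^T|\le K\delta\beta,\quad|\E\Delta^{\otimes3}|\le K\delta\beta^2,
\end{align}
where $b$ and $\sigma$ are evaluated at $(s_i,y,a)$.

This covers the usual schemes on $G=\beta\mathbb Z^d$ \cite{KD,BZ}. There $\sigma\sigma^T=\sum_e\kappa_e\,ee^T$, with weights $\kappa_e(t,y,a)\ge0$ and $e$ in a fixed finite subset of $\mathbb Z^d\setminus\{0\}$. Centered second differences contribute the jumps $\pm\beta e$, each with probability $\delta\kappa_e/(2\beta^2)$. Upwind first differences contribute a jump $\beta\operatorname{sign}b_l$ in the $l$-th coordinate with probability $\delta|b_l|/\beta$. When $\delta/\beta^2$ is small enough, these probabilities sum to at most one and (\ref{eq:cons}) holds.

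\section{Quantization with Changing Alphabets}\label{sec:sd}

In a control problem the alphabet is a set of vectors, possibly infinite, which changes with the state. Rounding with error feedback is well studied for finitely many modes, under the names sum-up rounding \cite{SBD} and error diffusion \cite{Adl}. We need a bound that does not depend on the size of the alphabet. It comes from the following fact; see \cite{BG} for a related use of linear dependencies.

\begin{lemma}{\normalfont\cite{Sch}}\label{lem:car}
Let $F\subset\R^D$ and $c\in\co F$. There are $q\in F$ and $c'\in\co F$ with $(D+1)c=q+Dc'$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem, $c$ is a convex combination of $D+1$ points of $F$. Let $q$ be one whose weight is at least $1/(D+1)$.
\end{proof}

\begin{definition}\label{def:sd}
Let $F_0,F_1,\dots$ be nonempty compact subsets of $\R^D$, let $c_0\in\co F_0$, and let $w_k\in\co F_{k+1}$ be inputs. The \emph{first-order $\Sigma\Delta$ quantization} of $(w_k)$ is the sequence $(q_k)$ produced by
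\begin{align}\label{eq:sd}
(D+1)c_k=q_k+Dc_k',\qquad(D+1)c_{k+1}=Dc_k''+w_k.
\end{align}
Here $q_k\in F_k$ and $c_k'\in\co F_k$ are chosen by Lemma \ref{lem:car}, and $c_k''$ is the point of $\co F_{k+1}$ nearest to $c_k'$.
\end{definition}

By convexity $c_{k+1}\in\co F_{k+1}$, so the iteration can always be continued. It is causal: $q_k$ is chosen before $w_k$ and $F_{k+1}$ are known. The sum in the next estimate plays the part of the frame variation in \cite{BPY,CN}.

\begin{theorem}\label{thm:sd}
For every $k$ we have
\begin{align*}
\Big|\sum_{j<k}(w_j-q_j)-(D+1)(c_k-c_0)\Big|\le D\sum_{j<k}\ \max_{c\in\co F_j}\dist(c,\co F_{j+1}).
\end{align*}
If $F_0\subset F_1\subset\cdots$, then $c_j''=c_j'$ and the right-hand side vanishes.
\end{theorem}
\begin{proof}
By (\ref{eq:sd}), $w_j-q_j=(D+1)(c_{j+1}-c_j)+D(c_j'-c_j'')$. Sum over $j<k$.
\end{proof}

\section{Sigma-Delta Quantization for Controlled Diffusions}\label{sec:alg}

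Fix an integer $m\ge1$, and put $\delta=h/m$ and $s_i=i\delta$. Let $(\alpha_i)$ be an Euler strategy with the fine step $\delta$. We call its noise variables $\zeta_i$ and its trajectory $X_i$, and we define $\alpha_{Nm}$ arbitrarily. Our aim is to imitate it with the coarse step $h$.

Write $b_i,\sigma_i,f_i$ for the coefficients at $(s_i,X_i,\alpha_i)$, and let $M_i=\sum_{l<i}\sigma_l\zeta_l$. We quantize the signal
\begin{align*}
z_i=\big(b_i,\ f_i,\ \sigma_i\sigma_i^T,\ s_i,\ M_i,\ |M_i|^2\big)\in\R^D,\qquad D=d^2+2d+3,
\end{align*}
and use its own past as the alphabet. That is, we apply Definition \ref{def:sd} with
\begin{align}\label{eq:data}
F_k=\{z_0,\dots,z_{km}\},\qquad c_0=z_0,\qquad w_k=\frac1m\sum_{i=km}^{(k+1)m-1}z_i.
\end{align}
We take $q_k=z_{\tau_k}$, where $\tau_k\le km$ is the smallest index allowed by Lemma \ref{lem:car}. Then $\tau_k$, $c_k$ and $c_k'$ are Borel functions of $\zeta_0,\dots,\zeta_{km-1}$. The coarse strategy will replay the old action $\alpha_{\tau_k}$. The first three components of $z_i$ make the accumulated drift, reward and covariance almost correct. The last three ensure that, on average, this action was taken at a nearby time and place.

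The fine strategy also reacts to noise inside each coarse step. We therefore simulate its noise from the coarse noise. Each coarse increment is deposited in a \textit{buffer} $S\in\R^d$, and the fine increments are withdrawn from it. The withdrawal formula is Gaussian conditioning, as in the Kalman filter. It replaces the time change of Brownian motion that one would use in dimension one.

\begin{algorithm}[ht]
\caption{Control Quantization}\label{alg}
\begin{algorithmic}
\Require The strategy $(\alpha_i)$ and independent variables $\xi_k\sim\cN(0,hI_p)$, $\eta_i\sim\cN(0,I_p)$ and $S^0\sim\cN(0,\Gamma^0)$, where $\Gamma^0=(2D+4)L^2hI_d$.
\State Set $S\gets S^0$ and $\Gamma\gets\Gamma^0$.
\For{$k=0,\dots,N-1$}
\State 1. Compute $\tau_k$ from (\ref{eq:sd}) and (\ref{eq:data}), and set $a_k=\alpha_{\tau_k}$.
\State 2. Set $S\gets S+\sigma_{\tau_k}\xi_k$ and $\Gamma\gets\Gamma+h\sigma_{\tau_k}\sigma_{\tau_k}^T$.
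\For{$i=km,\dots,(k+1)m-1$}
\State 3. Set $\zeta_i=\delta\sigma_i^T\Gamma^{-1}S+\big(\delta I-\delta^2\sigma_i^T\Gamma^{-1}\sigma_i\big)^{1/2}\eta_i$.
\State 4. Set $S\gets S-\sigma_i\zeta_i$ and $\Gamma\gets\Gamma-\delta\sigma_i\sigma_i^T$. Compute $X_{i+1}$, $\alpha_{i+1}$ and $z_{i+1}$.
\EndFor
\EndFor
\Ensure The actions $a_0,\dots,a_{N-1}$.
\end{algorithmic}
\end{algorithm}

The action $a_k$ depends only on $\xi_0,\dots,\xi_{k-1}$ and the auxiliary variables $S^0$ and $(\eta_i)$. Hence the reward of $(a_k)$ is at most $\bar v_h(x)$.

\section{Error Estimates}\label{sec:err}

Two lemmas describe the quantizer and the buffer. Their constants do not depend on $m$ or on the strategy.

\begin{lemma}\label{lem:age}
Let $\varphi_i$ stand for $b_i$, $f_i$ or $\sigma_i\sigma_i^T$. For all $k\le N$ and all values of $\zeta_0,\dots,\zeta_{km-1}$,
\begin{align}\label{eq:track}
\Big|\sum_{i<km}\delta\varphi_i-\sum_{j<k}h\varphi_{\tau_j}\Big|\le2(D+1)L^2h.
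\end{align}
If the $\zeta_i$ are independent with law $\cN(0,\delta I)$, then also
\begin{align}\label{eq:age}
\sum_{k<N}\E\Big[(t_k-s_{\tau_k})+|X_{km}-X_{\tau_k}|^2\Big]\le C.
\end{align}
\end{lemma}
\begin{proof}
The alphabets increase, so Theorem \ref{thm:sd} gives
\begin{align*}
\sum_{i<km}\delta z_i-\sum_{j<k}hz_{\tau_j}=(D+1)h(c_k-c_0).
\end{align*}
Since $|\varphi_i|\le L^2$, this proves (\ref{eq:track}). Its time component, together with $\sum_{k<N}ht_k\le\sum_{i<Nm}\delta s_i$, gives
\begin{align}\label{eq:time}
\sum_{k<N}(t_k-s_{\tau_k})\le2(D+1)T.
\end{align}

For $z\in\R^D$, let $z'\in\R^d$ and $z''\in\R$ be its last two components. Consider the random affine function
\begin{align*}
\ell_k(z)=|M_{km}|^2-2M_{km}\cdot z'+z''.
\end{align*}
We have $\ell_k(z_i)=|M_{km}-M_i|^2$. Therefore $\ell_k(c_k)\ge0$ and $\ell_0(c_0)=0$. Now $M$ is a martingale for the filtration of $(\zeta_i)$, and $c_k'$ is known at time $km$. It follows that
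\begin{align*}
\E\ell_{k+1}(c_k')=\E\ell_k(c_k')+\E|M_{(k+1)m}-M_{km}|^2\le\E\ell_k(c_k')+L^2h,\qquad\E\ell_{k+1}(w_k)\le L^2h.
\end{align*}
Using both equations in (\ref{eq:sd}), we obtain
\begin{align*}
(D+1)\E\ell_{k+1}(c_{k+1})&\le D\,\E\ell_k(c_k')+(D+1)L^2h\\
&=(D+1)\E\ell_k(c_k)-\E\ell_k(q_k)+(D+1)L^2h.
\end{align*}
Summing over $k$ yields $\sum_{k<N}\E|M_{km}-M_{\tau_k}|^2\le(D+1)L^2T$. Finally,
$|X_{km}-X_{\tau_k}|\le|M_{km}-M_{\tau_k}|+L(t_k-s_{\tau_k})$ and $0\le t_k-s_{\tau_k}\le T$. With (\ref{eq:time}), this proves (\ref{eq:age}).
\end{proof}

\begin{lemma}\label{lem:buffer}
Algorithm \ref{alg} is well defined, and the $\zeta_i$ it produces are independent with law $\cN(0,\delta I)$. The content $S^k$ of the buffer after $k$ rounds satisfies $\E|S^k|^2\le Ch$.
\end{lemma}
\begin{proof}
After $k$ complete rounds, (\ref{eq:track}) gives $\|\Gamma-\Gamma^0\|\le2(D+1)L^2h$. Hence $2L^2hI\le\Gamma\le ChI$ at that moment. The next round subtracts at most $L^2hI$ in total, so $\Gamma$ stays positive definite. In particular, $\delta\sigma_i\sigma_i^T\le\Gamma$ in Step 3. This is equivalent to $\delta\sigma_i^T\Gamma^{-1}\sigma_i\le I$, so the square root exists.

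We claim that after each Step 2 and each Step 4, the conditional law of $S$, given the $\zeta$'s produced so far, is $\cN(0,\Gamma)$. This holds initially. The current values of $\Gamma$, $\sigma_{\tau_k}$ and $\sigma_i$ are functions of those $\zeta$'s. Step 2 preserves the claim because $\xi_k$ is independent of everything used before it.

In Step 3, condition on $\zeta_0,\dots,\zeta_{i-1}$. Then $(S,\zeta_i)$ is a centered Gaussian vector with
\begin{align*}
\operatorname{Cov}(S)=\Gamma,\qquad\operatorname{Cov}(\zeta_i)=\delta I,\qquad\operatorname{Cov}(S,\zeta_i)=\delta\sigma_i.
\end{align*}
Thus $\zeta_i$ has conditional law $\cN(0,\delta I)$. Moreover, $S-\sigma_i\zeta_i$ is conditionally independent of $\zeta_i$ and has covariance $\Gamma-\delta\sigma_i\sigma_i^T$. This proves the claim and the assertion about the $\zeta_i$. The bound on $S^k$ follows from $\Gamma\le ChI$.
\end{proof}

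\subsection{Piecewise Constant Policies}

\begin{theorem}\label{thm:A}
Under (\ref{eq:lip}), for every $x\in\R^d$ we have
\begin{align*}
0\le v(x)-v_h(x)\le C\sqrt h\qquad\text{and}\qquad|v(x)-\bar v_h(x)|\le C\sqrt h.
\end{align*}
\end{theorem}
\begin{proof}
Run Algorithm \ref{alg} on any Euler strategy with step $h/m$. Let $\cF_k$ be generated by $S^0$, all the $\eta_i$, and $\xi_0,\dots,\xi_{k-1}$. Let $Y$ be the trajectory (\ref{eq:euler}) of the output $(a_k)$, and define
\begin{align*}
Z_k=x+\sum_{j<k}\big(hb_{\tau_j}+\sigma_{\tau_j}\xi_j\big).
\end{align*}
By construction, $\sum_{j<k}\sigma_{\tau_j}\xi_j-M_{km}=S^k-S^0$. So (\ref{eq:track}) and Lemma \ref{lem:buffer} give
\begin{align}\label{eq:ZX}
\E|Z_k-X_{km}|^2\le Ch.
\end{align}
Put $\gamma_k=(t_k-s_{\tau_k})^{1/2}+|Z_k-X_{\tau_k}|$. By Lemma \ref{lem:buffer}, the estimate (\ref{eq:age}) applies. Combined with (\ref{eq:ZX}), it gives $\sum_{k<N}h\,\E\gamma_k^2\le Ch$.

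The sequence $Z$ satisfies the recursion of Lemma \ref{lem:stab} with
\begin{align*}
\rho_k=b_{\tau_k}-b(t_k,Z_k,a_k),\qquad\mu_k=\big(\sigma_{\tau_k}-\sigma(t_k,Z_k,a_k)\big)\xi_k.
\end{align*}
The matrix multiplying $\xi_k$ is $\cF_k$-measurable. Since $a_k=\alpha_{\tau_k}$, we have $|\rho_k|\le L\gamma_k$ and $\E|\mu_k|^2\le L^2h\,\E\gamma_k^2$. Hence $\E|Y_k-Z_k|^2\le Ch$ for all $k$.

It follows from this and (\ref{eq:ZX}) that $\E|g(Y_N)-g(X_{Nm})|\le C\sqrt h$. By (\ref{eq:track}), we also have
\begin{align*}
\E\Big|\sum_{k<N}hf(t_k,Y_k,a_k)-\sum_{i<Nm}\delta f_i\Big|\le L\sum_{k<N}h\,\E\big(\gamma_k+|Y_k-Z_k|\big)+Ch\le C\sqrt h.
\end{align*}
The simulated noise has the correct law, so the fine strategy has its original reward. We conclude that $\bar v_{h/m}\le\bar v_h+C\sqrt h$ for every $m$. As $m\to\infty$, the left-hand side tends to $v$ by Lemma \ref{lem:euler}. Both assertions now follow from $v_h\le v$ and Lemma \ref{lem:euler}.
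\end{proof}

\subsection{Monotone Finite Difference Schemes}

The scheme (\ref{eq:scheme}) computes the value of a controlled Markov chain. As in \cite{Kr99,Kr00}, we hold the action fixed over blocks of many steps. We couple each block with a Gaussian vector in the manner of Berkes and Philipp \cite{BP}, so that the coupling errors are martingale differences. Strong approximation was used earlier for control problems in \cite{Dol,Tan}.

We need a coupling bound that is uniform over degenerate covariances. For independent summands, related bounds appear in \cite{Rio,Zhai}. The proof below combines Lindeberg's method with the comparison between $W_2$ and the Zolotarev distance, which is due to Rio \cite{Rio} on the line and to Bo\l botowski and Bouchitt\'e \cite{BB} in $\R^d$. We also keep track of the gradient of the test function, which avoids a logarithmic loss.

\begin{lemma}\label{lem:clt}
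Let $\chi_1,\dots,\chi_n$ be martingale differences in $\R^d$ with $|\chi_j|\le r$. Suppose that, conditionally on the past, each $\chi_j$ has the same nonrandom covariance $\Lambda$ and a third moment tensor of norm at most $r^3/n$. Then
\begin{align*}
W_2\big(\chi_1+\dots+\chi_n,\ \cN(0,n\Lambda)\big)\le Cr,
\end{align*}
where $C$ depends only on $d$.
\end{lemma}
\begin{proof}
We may assume that $r=1$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, so that $0\le\lambda_l\le1$. Let $U_j=\chi_1+\dots+\chi_j$ and $\Lambda_j=I+(n-j)\Lambda$. Let $\nu_j$ be the law of $U_j+\Lambda_j^{1/2}\eta$, where $\eta$ is an independent standard Gaussian vector. Put $W=\max_jW_2(\nu_j,\nu_0)$, and let the maximum be attained at $J$. The distance in the statement is at most $W+2\sqrt d$, so it suffices to bound $W$.

Let $(Y,Y')$ be an optimal coupling of $\nu_J$ and $\nu_0$. There is a proper lower semicontinuous convex function $\psi$ with $Y'\in\partial\psi(Y)$ almost surely \cite[Theorem 5.10]{Vil}. Its Moreau envelope $\tilde\psi(z)=\min_y\{\psi(y)+|z-y|^2/2\}$ is convex and has a $1$-Lipschitz gradient, and $\nabla\tilde\psi(Y+Y')=Y'$. Set
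\begin{align*}
\phi(z)=\tfrac12|z|^2-\tfrac12\tilde\psi(2z).
\end{align*}
The Hessian of $\phi$ lies between $-I$ and $I$, so $\nabla\phi$ is $1$-Lipschitz. At the midpoint of $Y$ and $Y'$, the gradient equals $(Y-Y')/2$. Expanding around the midpoint gives $\phi(Y)-\phi(Y')\ge|Y-Y'|^2/4$ and $|\nabla\phi(Y')|\le|Y-Y'|$. Therefore
\begin{align}\label{eq:dual}
\frac{W^2}4\le\int\phi\,d(\nu_J-\nu_0),\qquad\|\nabla\phi\|_{L^2(\nu_j)}\le\|\nabla\phi\|_{L^2(\nu_0)}+W_2(\nu_j,\nu_0)\le2W.
\end{align}

Define $\phi_j(z)=\E\phi(z+\Lambda_j^{1/2}\eta)$ and $H_j(z)=\big(\E|\nabla\phi(z+\Lambda_j^{1/2}\eta)|^2\big)^{1/2}$. The function $H_j$ is $1$-Lipschitz, so (\ref{eq:dual}) gives $\E H_j(U_{j-1})\le2W+1$. Placing one derivative on $\phi$ and the others on the Gaussian density, and using $\Lambda_j\ge I$, we get
\begin{align*}
|D^3\phi_j(z)|\le CH_j(z),\qquad|D^4\phi_j(z)[w,w,w,w]|\le CH_j(z)\,|w|\,|\Lambda_j^{-1/2}w|^3.
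\end{align*}
If $\chi'\sim\cN(0,\Lambda)$ is independent of everything else, then
\begin{align*}
\int\phi\,d(\nu_j-\nu_{j-1})=\E\phi_j(U_{j-1}+\chi_j)-\E\phi_j(U_{j-1}+\chi').
\end{align*}
Expand both terms around $U_{j-1}$. The terms of order at most two cancel, and those of order three contribute at most $C(W+1)/n$. For $w=\chi_j$ or $w=\chi'$, the remainder is at most
\begin{align*}
C\big(H_j(U_{j-1})+|w|\big)\,|w|\sum_{l=1}^d\frac{|w_l|^3}{(1+(n-j)\lambda_l)^{3/2}}.
\end{align*}
In both cases, the conditional expectation of $(|w|+|w|^2)|w_l|^3$ given the past is at most $C\lambda_l$. Hence
\begin{align*}
\Big|\int\phi\,d(\nu_j-\nu_{j-1})\Big|\le C(W+1)\Big(\frac1n+\sum_{l=1}^d\frac{\lambda_l}{(1+(n-j)\lambda_l)^{3/2}}\Big).
\end{align*}
For $\lambda\in[0,1]$ we have $\sum_{i\ge0}\lambda(1+i\lambda)^{-3/2}\le3$. Summing over $j\le J$ and using (\ref{eq:dual}), we find $W^2\le C(W+1)$. Thus $W\le C$.
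\end{proof}

In the rest of this subsection, $\delta$ is the time step of a consistent scheme. We set $n=\lceil\beta/\delta\rceil$ and $h=n\delta$, so that $\beta\le h\le(K+1)\beta$.

\begin{lemma}\label{lem:block}
Start the chain at $y\in G$ at a grid time $s\le T-h$, and run it for $n$ steps with a fixed action $a$. Its displacement can be written as $hb(s,y,a)+h\rho+U$, where
\begin{align*}
\E|\rho|^2\le C\beta,\qquad\E U=0,\qquad W_2\big(U,\ \cN(0,h\sigma\sigma^T(s,y,a))\big)\le C\beta.
\end{align*}
\end{lemma}
\begin{proof}
Let $y_j$ be the position before step $j$. Let $\tilde\Delta_j$ be the $j$-th increment minus its conditional mean, and put $U=\sum_j\tilde\Delta_j$. By (\ref{eq:cons}), $\E|y_j-y|^2\le C\beta$. The conditional mean of step $j$ differs from $\delta b(s,y,a)$ by at most $C\delta(\sqrt\beta+|y_j-y|)$. This gives the bound on $\rho$.

We now modify the increments so that their conditional covariance is constant. Write $\delta P_j^2$ for the conditional covariance of $\tilde\Delta_j$, with $P_j$ positive semidefinite, and let $Q=(\sigma\sigma^T)^{1/2}(s,y,a)$. We use two inequalities from \cite[Chapters VII and X]{Bha}:
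\begin{align*}
\|\Gamma_1^{1/2}-\Gamma_2^{1/2}\|\le\|\Gamma_1-\Gamma_2\|^{1/2},\qquad|(\sigma_1\sigma_1^T)^{1/2}-(\sigma_2\sigma_2^T)^{1/2}|\le\sqrt2\,|\sigma_1-\sigma_2|.
\end{align*}
The first holds for positive semidefinite matrices, and the second for all matrices of equal size. Together with (\ref{eq:lip}) and (\ref{eq:cons}), they show that $\epsilon_j=\|P_j-Q\|+\sqrt\beta$ satisfies
\begin{align*}
\epsilon_j\le C\min\big\{1,\ \sqrt\beta+|y_j-y|\big\}.
\end{align*}
Let $R_j=(P_j^2+\epsilon_j^2I)^{1/2}$. Then $\|Q-R_j\|\le2\epsilon_j$ and $\|R_j^{-1}\|\le1/\epsilon_j$, so $\|QR_j^{-1}\|\le3$. Let the $\omega_j$ be uniform on $\{-1,1\}^d$, independent of each other and of the chain, and set
\begin{align*}
\hat\Delta_j=\tilde\Delta_j+\epsilon_j\sqrt\delta\,\omega_j,\qquad\chi_j=QR_j^{-1}\hat\Delta_j.
\end{align*}

The conditional covariance of $\hat\Delta_j$ is $\delta R_j^2$, so that of $\chi_j$ is $\delta Q^2$. Also $|\chi_j|\le C\beta$. The conditional third moments of $\hat\Delta_j$ and $\tilde\Delta_j$ agree. By (\ref{eq:cons}), their norm is at most $C(\delta\beta^2+\delta^2)\le C\beta^3/n$. Thus Lemma \ref{lem:clt} applies with $r=C\beta$ and gives $W_2(\sum_j\chi_j,\cN(0,hQ^2))\le C\beta$.

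Finally, the vectors $\chi_j-\tilde\Delta_j=(Q-R_j)R_j^{-1}\hat\Delta_j+\epsilon_j\sqrt\delta\,\omega_j$ are martingale differences. Therefore
\begin{align*}
\E\Big|\sum_j\chi_j-U\Big|^2\le C\delta\sum_j\E\epsilon_j^2\le Ch\beta\le C\beta^2.
\end{align*}
The triangle inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:B}
Assume (\ref{eq:lip}) and (\ref{eq:cons}). The solution of the scheme (\ref{eq:scheme}) satisfies
\begin{align*}
\sup_{x\in G}|V_0(x)-v(x)|\le C\sqrt\beta.
\end{align*}
\end{theorem}
\begin{proof}
Both functions are bounded, so we may assume that $\beta$ is small enough to have $h\le1$.

We first prove the new inequality, $V_0\ge v-C\sqrt\beta$. Let $N=\lfloor T/h\rfloor$. Replacing the horizon $T$ by $Nh$ changes every reward, for the diffusion or the chain, by at most $C\sqrt h$. So we may assume that $T=Nh$. By Theorem \ref{thm:A}, there is an Euler strategy $(a_k)$ with step $h$ whose reward is at least $v(x)-C\sqrt h$.

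We construct the chain and the noise $(\xi_k)$ together. Let $\cF_k$ be generated by everything constructed before block $k$, and let $Z_k$ be the position of the chain at time $t_k$. Run the chain for $n$ steps with the action $a_k(\xi_0,\dots,\xi_{k-1})$, and let $\rho_k,U_k$ be given by Lemma \ref{lem:block}. Then use a fresh independent random variable to draw $\xi_k$ so that, conditionally on $\cF_k$, it has law $\cN(0,hI)$ and
\begin{align*}
\mu_k=U_k-\sigma(t_k,Z_k,a_k)\xi_k\qquad\text{satisfies}\qquad\E\big[|\mu_k|^2\,\big|\,\cF_k\big]\le C\beta^2.
\end{align*}
This is possible by Lemma \ref{lem:block}, since optimal couplings can be chosen measurably in their marginals \cite[Corollary 5.22]{Vil}.

The $\xi_k$ are independent with law $\cN(0,hI)$, and $\E[\mu_k|\cF_k]=0$. Let $Y$ be the Euler trajectory that they drive. Lemma \ref{lem:stab} gives
\begin{align*}
\E|Z_k-Y_k|^2\le C\big(\beta+\beta^2/h\big)\le C\beta.
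\end{align*}
Within a block, the mean square displacement of the chain is at most $C\beta$. By (\ref{eq:lip}), the reward of the chain is therefore at least $v(x)-C\sqrt\beta$. Its actions do not anticipate its future steps, so backward induction in (\ref{eq:scheme}) bounds this reward by $V_0(x)$.

The opposite inequality is known, and we recall the argument. Shaking the coefficients and mollifying \cite{Kr00,BJ07} gives, for each $\epsilon\in(0,1]$, a smooth function $u$ on $[0,T]\times\R^d$ with $u(0,\cdot)\le v+C\epsilon$, $u(T,\cdot)\ge g-C\epsilon$, and
\begin{gather*}
\partial_tu+b\cdot Du+\tfrac12\operatorname{tr}(\sigma\sigma^TD^2u)+f\le0\quad\text{for all }a\in A,\\
|\partial_t^iD^ju|\le C\epsilon^{1-2i-j}\quad\text{for }1\le2i+j\le4.
\end{gather*}
By (\ref{eq:cons}) we have $\E|\Delta|^4\le C\delta\beta^2$. Taylor's formula then yields
\begin{align*}
\delta f(s_i,y,a)+\E u(s_{i+1},y+\Delta)-u(s_i,y)\le C\delta\big(\beta\epsilon^{-1}+\beta^2\epsilon^{-3}\big).
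\end{align*}
Take $\epsilon=\sqrt\beta$. Backward induction gives $V_0\le u(0,\cdot)+C\sqrt\beta\le v+C\sqrt\beta$.
\end{proof}

\subsection{Nonconvex Differential Inclusions}

Without noise, we can use the available velocities as the alphabet. An \textit{Euler curve} of a set-valued map $F$ is a sequence with $x_0=x$ and $x_{k+1}\in x_k+hF(x_k)$ for $k<N$. Every Euler curve of $F$ is one of $\co F$. The next theorem therefore bounds the Hausdorff distance between the two sets of curves by $O(h)$, as conjectured in \cite{Vel}.

\begin{theorem}\label{thm:C}
For each $y\in\R^d$, let $F(y)$ be a nonempty compact subset of the ball of radius $R$ about the origin. Suppose that $\co F$ is $L$-Lipschitz in the Hausdorff metric, as is the case when $F$ is. For every Euler curve $(y_k)$ of $\co F$, there is an Euler curve $(x_k)$ of $F$ with
\begin{align*}
\max_{k\le N}|x_k-y_k|\le(d+1)R(2+LT)e^{LT}h.
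\end{align*}
\end{theorem}
\begin{proof}
Put $\dot y_k=(y_{k+1}-y_k)/h\in\co F(y_k)$. Apply Definition \ref{def:sd} with $D=d$, $F_k=F(x_k)$ and any $c_0\in\co F(x)$. Once $q_k$ is chosen, set $x_{k+1}=x_k+hq_k$, and let $w_k$ be the point of $\co F(x_{k+1})$ nearest to $\dot y_k$. Then $|w_k-\dot y_k|\le L(|x_k-y_k|+Rh)$. Theorem \ref{thm:sd} gives $|\sum_{j<k}(w_j-q_j)|\le2(d+1)R+dLRT$. Hence
\begin{align*}
|x_k-y_k|=h\Big|\sum_{j<k}(q_j-\dot y_j)\Big|\le(d+1)R(2+LT)h+Lh\sum_{j<k}|x_j-y_j|,
\end{align*}
and Gronwall's inequality gives the result.
\end{proof}

\section{Sharpness of the Estimates}\label{sec:sharp}

Three elementary examples show that the orders cannot be improved. In each of them, $T=1$ and $x=0$.

\subsection{Following a Brownian Motion}
Let $d=p=1$, $b=g=0$, $\sigma=1$, $A=[0,\pi]$ and $f(y,a)=-|\sin(y-a)|$. The control $\alpha_t=B_t\bmod\pi$ shows that $v(0)=0$. For all real $\theta$ and $w$, we have $|\sin(\theta+w)|+|\sin(\theta-w)|\ge|\sin2w|$. By symmetry, there is an absolute $c>0$ such that
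\begin{align*}
\E|\sin(\theta+B_s)|\ge\tfrac12\E|\sin2B_s|\ge c\sqrt s\qquad\text{for }0\le s\le1.
\end{align*}
Conditioning at each time $t_k$ and integrating gives $v(0)-v_h(0)\ge\frac23c\sqrt h$.

\subsection{The Upwind Scheme}
This example is classical. Let $d=1$, $b=1$, $\sigma=f=0$ and $g(y)=-\min\{|y-1|,1\}$, so that $v(0)=0$. Let $1/\beta$ be an integer and $\delta=\beta^2$. At each step the upwind chain moves by $\beta$ with probability $\beta$. Its final position is $\beta$ times a binomial variable, and it has mean $1$ and variance $\beta(1-\beta)$. The central limit theorem gives $v(0)-V_0(0)\sim\sqrt{2\beta/\pi}$ as $\beta\to0$.

\subsection{The Vertices of a Simplex}
Let $d\le2N$ be even, let $F(y)$ be the standard basis of $\R^d$ for every $y$, and let $y_k=(kh/d)(1,\dots,1)$. At $k=d/2$, every Euler curve of $F$ has at least $d/2$ zero coordinates, while each coordinate of $y_k$ equals $h/2$. The error is thus at least $h\sqrt{d/8}$. For $d=2N$ this equals $\sqrt h/2$, so no bound that is independent of the dimension can improve on the earlier order $1/2$.

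\section{Conclusions and Future Work}

A causal $\Sigma\Delta$ quantizer and a Gaussian buffer give the optimal order $1/2$ for piecewise constant policies. A Gaussian coupling of blocks carries this order over to explicit monotone schemes, and the quantizer alone settles Veliov's conjecture. The following questions are not answered here.
\begin{enumerate}
\item Theorem \ref{thm:B} uses bounded increments and a finite horizon. Does the same order hold for implicit schemes and for stationary equations?
\item The best constant in Theorem \ref{thm:C} grows at least like $\sqrt d$ and at most like $d$. What is its true growth?
\item The buffer costs $\sqrt h$ even when the data are smooth. Under which assumptions can higher-order noise shaping give a better exponent?
\end{enumerate}

\end{document}
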